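# Shortest Coordinated Motion of Two Discs in a Polygon Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-robot planners such as dRRT\* reach the optimal cost only in the limit. Whether the optimum can be computed efficiently has been open even in the basic case of two equal discs in a polygon, with the sum of their path lengths as the cost. This work proves that the problem is NP-hard, already in a star-shaped polygon. The hardness is weak: it comes from Subset Sum and uses coordinates written in binary. It also holds for minimizing the longer of the two paths. For both costs, the Exponential Time Hypothesis implies that no algorithm reaches relative error $\epsilon$ on all inputs of size $N$ in time $N^{O(1)}\epsilon^{-c}$, for some constant $c>0$. The proof builds a nearly circular room in which the discs must take turns moving around each other. Their waiting positions behave like a chain of springs whose energy encodes the Subset Sum instance.

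## 1 Introduction

Robots that share a workspace must make way for one another, and each such maneuver adds to the distance they travel. Sampling-based planners control this cost through asymptotic optimality. In particular, dRRT\* (Shome et al. 2020) searches the tensor product of single-robot roadmaps, and its cost tends to the optimum as the roadmaps and the time budget grow.

This leaves open whether gradual convergence is necessary. Hardness results for large teams do not settle the matter, since they rely on the number of robots. The first benchmark of Shome et al. has only two discs among polygons and measures the sum of the path lengths. For one disc, a shortest path is found in a visibility graph. For two discs, feasibility is decidable in polynomial time. The complexity of finding a shortest motion for two discs is the first of the ten open problems of Abrahamsen and Halperin (2024), who list the maximum path length among its variants.

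This work establishes the following for two congruent discs in a star-shaped polygon, with rational coordinates written in binary:

- Minimizing the sum of the path lengths is NP-hard (Theorem 1).
- Minimizing the maximum path length is NP-hard (Theorem 2).
- Under the Exponential Time Hypothesis (ETH), an approximation algorithm that is polynomial in the input size needs at least a fixed power of $1/\epsilon$ in the worst case (Theorem 3).

The mechanism is as follows. Two touching discs of unit diameter can turn about each other at a total cost equal to the angle turned. A spike in the wall forces one disc to wait far back while the other passes the spike. If two successive waiting positions are at distance $1+\sigma$, the extra cost is proportional to $\sigma^{3/2}$, so these positions form a chain of springs. The room offers $n$ binary choices, each of which changes the softness and the required extension of the chain. The energy reaches a prescribed minimum exactly when the choices solve a Subset Sum instance.

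Section 2 reviews prior work and Section 3 states the problem. Section 4 collects the geometric tools. Section 5 constructs the room, and Section 6 analyzes it. Section 7 treats the maximum path length and convergence rates.

## 2 Prior Work

Motion planning is intractable when the number of robots is part of the input (Hopcroft et al. 1984; Spirakis and Yap 1984). For two discs, Sharir and Sifrony (1991) decide feasibility in quadratic time.

Exact optimal solutions for two robots are known in restricted settings. Kirkpatrick and Liu (2016) characterize the shortest motions of two discs without obstacles. They use Cauchy's perimeter formula, following the treatment of a moving segment by Icking et al. (1993). Lemma 2 below is a version of their bound. Agarwal et al. (2026) minimize the sum of $\ell_1$ lengths in polynomial time for two squares in a rectilinear environment.

Approximation is possible more widely. Agarwal et al. (2024) give a scheme for the sum of Euclidean lengths of two squares that is polynomial in $1/\epsilon$. Agarwal et al. (2025) study approximation for any fixed number of robots. Dayan et al. (2021) give a finite-sample analysis of tensor roadmaps. For two robots in a bounded workspace, a roadmap of size polynomial in $1/\epsilon$ and the inverse clearance contains a $(1+\epsilon)$-approximation of the best motion with that clearance.

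NP-hardness with few degrees of freedom is known for a point among polyhedra (Canny and Reif 1987) and for a rod in the plane (Asano et al. 1996). Agarwal et al. (2026) prove it for the makespan of two squares. Under makespan, a robot pays for waiting. Under path length it waits for free, so the geometry alone must carry information from one encounter to the next.

The construction below also uses two classical ideas: Reuleaux polygons from the theory of constant width, and equilibrium stresses from rigidity theory (see Connelly 1982).

## 3 Problem Setup and Notation

Robots $A$ and $B$ are open discs of diameter $D$ in a closed polygon $W$. A *trajectory* is a pair of rectifiable curves $a,b:[0,1]\to\mathbb R^2$, traced by their centers. It is *collision-free* if at all times both discs lie in $W$ and $|a-b|\ge D$. It has *clearance* $\epsilon$ if it remains collision-free when both radii grow by $\epsilon$. With $\|\cdot\|$ denoting arc length, the costs are:

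- the sum of path lengths, $\|a\|+\|b\|$;
- the maximum path length, $\max(\|a\|,\|b\|)$.

**Definition 1 (Two-disc problem).** The input consists of $W$, $D$, start and target configurations $S,T$, and a bound $L$, all rational and written in binary. The question is whether some collision-free trajectory from $S$ to $T$ costs at most $L$.

By scaling, this is equivalent to the problem for unit discs.

**Definition 2 ($\epsilon$-estimate).** Let $c_\epsilon$ be the infimum cost over trajectories from $S$ to $T$ with clearance $\epsilon$. An *$\epsilon$-estimate* is a number in $[c_0,(1+\epsilon)c_\epsilon]$.

The cost of any $(1+\epsilon)$-optimal trajectory is an $\epsilon$-estimate. This holds whether the benchmark is $c_0$ or the robust optimum $\lim_{\epsilon\downarrow0}c_\epsilon$ used for asymptotic optimality.

The reduction starts from the NP-complete Subset Sum problem. Its input consists of positive integers $k_1,\dots,k_n$ with sum $M$ and a positive integer $k^*\le M$. A *solution* is an $s\in\{0,1\}^n$ with $\sum_i s_ik_i=k^*$.

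Throughout, $u(\theta)=(\cos\theta,\sin\theta)$ and $u'(\theta)=(-\sin\theta,\cos\theta)$.

## 4 Geometric Foundations

Fix an interval of directions $I=[\theta_-,\theta_+]\subset[0,1/10]$.

### 4.1 Convex motions

A piecewise smooth trajectory is *convex* if there is a nondecreasing function $\psi(t)\in I$ with
$$\dot a=|\dot a|\,u'(\psi),\qquad \dot b=-|\dot b|\,u'(\psi).$$
Since $\langle u'(\psi),u(\theta)\rangle=\sin(\theta-\psi)$, convex trajectories have the following property.

**(P)** At a time when $\psi=\theta$, the quantity $\langle a,u(\theta)\rangle$ attains its maximum over the trajectory, and $\langle b,u(\theta)\rangle$ attains its minimum.

A *contact motion* is a convex trajectory, parametrized by $\psi\in I$, with $a(\psi)-b(\psi)=u(\psi)$. Its two speeds add up to one, so its total length is $|I|$.

**Lemma 1.** *The convex hull of the two paths of a contact motion has diameter one.*

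*Proof.* Two points on the same path are within $|I|$ of each other. Now consider $a(\psi_1)-b(\psi_2)=r\,u(\theta)$ with $r>0$. This vector is within $|I|$ of $u(\psi_1)$, so $|\theta|<1$.

If $\theta\in I$, then (P) gives $r\le\langle a(\theta)-b(\theta),u(\theta)\rangle=1$. Otherwise $\sin(\theta-\psi)$ has constant sign on $I$. The maximum of $\langle a,u(\theta)\rangle$ and the minimum of $\langle b,u(\theta)\rangle$ then occur at the same end of $I$, and again $r\le1$. $\square$

### 4.2 Length and width

The *width* of an arbitrary trajectory in direction $\theta$ is
$$w(\theta)=\max_{t,t'}\,\langle a(t)-b(t'),u(\theta)\rangle .$$

**Lemma 2.** *If a trajectory has the same start and target as some contact motion over $I$, then*
$$\|a\|+\|b\|\ge\int_I w(\theta)\,d\theta .$$

*Proof.* Let $\gamma$ be either $a$ or $-b$, and let it run from $p$ to $q$. Integrating the velocity of the contact motion shows that $q-p=\ell\,u'(\theta^*)$ for some $\ell\ge0$ and $\theta^*\in I$.

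Let $h$ and $h_0\le h$ be the support functions of $\gamma$ and of the segment $pq$. A closed curve is at least as long as the perimeter of its convex hull. Cauchy's formula therefore gives $\|\gamma\|+\ell\ge\int_0^{2\pi}h$. It also gives $\int_0^{2\pi}h_0=2\ell$. Hence
$$\|\gamma\|\ge\ell+\int_I(h-h_0).$$
On $I$, the function $h_0$ equals $\langle p,u\rangle$ before $\theta^*$ and $\langle q,u\rangle$ after it. Integrating, we obtain
$$\|\gamma\|\ge\int_I h+\langle q,u'(\theta_+)\rangle-\langle p,u'(\theta_-)\rangle .$$
Add these inequalities for $a$ and $-b$. The support functions add up to $w$. The remaining terms vanish because $a-b=u(\theta_\pm)$ at the two ends. $\square$

### 4.3 Leapfrog motions

For $r\ge1$, put $\beta(r)=\arccos(1/r)$ and
$$\Phi(r)=\int_{-\beta(r)}^{\beta(r)}(r\cos x-1)\,dx=2\big(\tan\beta(r)-\beta(r)\big).$$
Put $\Phi(r)=0$ for $r<1$. For small $\sigma\ge0$,
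$$\Phi(1+\sigma)=\kappa\,\sigma^{3/2}(1+O(\sigma)),\qquad \kappa=4\sqrt2/3. \tag{1}$$

Consider points $x_{-1},x_0,\dots,x_{m+1}$, called *stops*. Even indices belong to $B$ and odd indices to $A$. *Bar $j$* joins $x_{j-1}$ and $x_j$. Its *direction* is measured from its $B$-end to its $A$-end.

Suppose bar $j$ has length $r_j\ge1$ and direction $\tilde\theta_j\in I$, with $r_0=r_{m+1}=1$. Suppose also that the intervals
$$J_j=[\tilde\theta_j+\beta(r_j),\ \tilde\theta_{j+1}-\beta(r_{j+1})],\qquad 0\le j\le m,$$
are nonempty. The *leapfrog motion* consists of leaps $0,\dots,m$. In leap $j$, one robot waits at $x_j$. The other travels from $x_{j-1}$ to $x_{j+1}$ along a tangent, a counterclockwise arc of the unit circle about $x_j$, and a second tangent.

The centers stay at distance at least one. The motion is convex, with $\psi$ sweeping $J_j$ along the arc of leap $j$. Each tangent has length $\tan\beta$, so the total length is
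$$\tilde\theta_{m+1}-\tilde\theta_0+\sum_{j=1}^m\Phi(r_j). \tag{2}$$

## 5 A Room that Encodes Subset Sum

Let $K$ be a sufficiently large absolute integer constant, and set
$$\phi=\frac1{Kn},\qquad \zeta=\phi^{16},\qquad \eta=(\phi/M)^{40},\qquad \delta=\eta^3 .$$
Constants in asymptotic notation depend neither on the input nor on $K$. We often use $n\le\phi^{-1}$ and $\sqrt\eta\le\phi^4\zeta$.

If $r,r'\in[1/4,2]$ and $\alpha-\alpha'=O(\phi)$, Taylor expansion shows that $r\,u(\alpha)+r'u(\alpha')$ has length and direction
$$r+r'-\frac{rr'(\alpha-\alpha')^2}{2(r+r')}+O(\phi^4)
\qquad\text{and}\qquad
\frac{r\alpha+r'\alpha'}{r+r'}+O(\phi^3). \tag{3}$$

### 5.1 Reference motions

There are $n$ *cells*. Cell $i$ is centered at the angle $\alpha_i=10i\phi$. Within it, the direction $\alpha_i+y\phi$ and the points $\pm r\,u(\alpha_i+y\phi)$ have *local angle* $y$.

Let $\rho=\frac12+\phi^2$. The stops of $B$ have the form $-\rho\,u(\alpha_i+y\phi)$. Each cell has two options, which are mirror images of each other:

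- option 0 uses $y=-5,-1,5$;
- option 1 uses $y=-5,1,5$.

Stops with $y=\pm5$ are *boundary stops*, and adjacent cells share them. Stops with $y=\pm1$ are *middle stops*.

Between consecutive $B$-stops with local angles $y,y'$, insert an $A$-stop. It is the point at distance one from both on the ray from the origin in direction $\alpha_i+\frac{y+y'}2\phi$.

A choice of options $s\in\{0,1\}^n$ thus gives stops $p_0,\dots,p_{4n}$, joined by unit bars with directions $\theta_1,\dots,\theta_{4n}$. By (3), the local directions in option 0 are
$$-4,\quad -2,\quad \tfrac12,\quad \tfrac72, \tag{4}$$
up to $O(\phi^2)$. Hence the directions increase along the whole chain.

Add the stops $p_{-1}=p_0+u(\theta_0)$ and $p_{4n+1}=p_{4n}+u(\theta_{4n+1})$, where $\theta_{4n+1}=\alpha_n+5\phi$ and $\theta_0$ is specified below. The *reference motion* $\Sigma_s$ is the leapfrog motion through these stops, followed by a rigid counterclockwise rotation about the origin through the angle $\phi$. It is a contact motion over $I$, where $\theta_-=\theta_0$ and $\theta_+=(10n+6)\phi$.

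By symmetry, the length $\ell_B$ of the path of $B$ does not depend on $s$. By (4), it equals $n(5\phi+O(\phi^3))+\rho\phi$. Set
$$\theta_0=\theta_+-2\ell_B=5\phi+O(\phi^2).$$
Both robots then travel $|I|/2$ in $\Sigma_s$. This balance and the final rotation are needed only in Section 7.

All reference motions have the same start $S$ and target $T$. Let $Z_s$ be the convex hull of the two paths of $\Sigma_s$.

### 5.2 Tensions and gates

Each stop $p_j$ with $0\le j\le4n$ receives a direction $\nu_j$. Put $v_j=u(\nu_j)$ at $A$-stops and $v_j=-u(\nu_j)$ at $B$-stops. For $0<j<4n$, the *gate* of $p_j$ is
$$o_j=p_j-\tfrac32v_j .$$

At a boundary stop, take $v_j=p_j/\rho$. The two possible middle stops of cell $i$ share one gate: the point at distance $3/2$ from both on the ray in direction $\alpha_i$. This defines $\nu_j$ at all $B$-stops.

Every bar $j\in\{1,\dots,4n\}$ has one $B$-end, say $p_l$. Give it the *tension*
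$$\tau_j=\frac{g\,\phi}{\sin|\theta_j-\nu_l|},\qquad
g=\begin{cases}
1&p_l\text{ a boundary stop},\\
20&p_l\text{ the middle stop of option }0,\\
20\,(1+\phi k_i/M)^{1/3}&p_l\text{ the middle stop of option }1\text{ in cell }i.
\end{cases}$$

Write $e_j=p_j-p_{j-1}$. We require the equilibrium condition
$$\tau_je_j-\tau_{j+1}e_{j+1}=\lambda_jv_j,\qquad\lambda_j>0\qquad(0<j<4n). \tag{5}$$
At a $B$-stop this holds already. The direction $\nu_j$ lies between the two bar directions, and the components perpendicular to $v_j$ are opposite and both of size $g\phi$. At an $A$-stop, let (5) define $v_j$ and $\lambda_j$. These depend only on the stop's own cell and option.

In option 0, the four tensions are $1,12,24,\frac23$, up to $O(\phi)$. The data of the stops follow from (3) and (5), with errors $O(\phi^4)$ in the radii and $O(\phi)$ in the last row.

| Robot | $B$ | $A$ | $B$ | $A$ | $B$ |
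|---|---|---|---|---|---|
| Local angle of the stop | $-5$ | $-3$ | $-1$ | $2$ | $5$ |
| Radius | $\rho$ | $\frac12-\frac{\phi^2}2$ | $\rho$ | $\frac12+\frac{\phi^2}8$ | $\rho$ |
| Local angle of $\nu_j$ | $-5$ | $-\frac{28}{13}$ | $-\frac13$ | $\frac{43}{74}$ | $5$ |

Option 1 has the mirrored data, with errors of the same order. In particular, all $\tau_j$ and $\lambda_j$ are $\Theta(1)$. For $0<j<4n$ we have $\theta_j<\nu_j<\theta_{j+1}$, and both gaps are $\Theta(\phi)$.

For a given $s$, the gates of the $A$-stops in the unused options are *foreign*. Every other gate is the gate of a stop of $\Sigma_s$.

**Claim 1.** *For every $s$:*

1. *Each $x\in Z_s$ satisfies $|x|\le\rho$ and $\langle-x,u(\alpha_i)\rangle\le\rho\cos\phi$ for all $i$.*
2. *Each foreign gate is at distance at least $\frac12+\frac{\phi^2}{10}$ from $Z_s$.*

*Proof.* All stops lie in the disc of radius $\rho<1$. So do the short unit-circle arcs between them, and so does the final rotation. By (4), $B$ is at a middle stop when $\psi=\alpha_i$. Property (P) gives the second inequality for the path of $B$. On the path of $A$ its left side is negative. This proves part 1.

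For part 2, suppose that $s$ uses option 1 in some cell. The other case is symmetric. Consider an $A$-stop of option 0 with local angle $y$, and let $\nu$ be the local angle of its direction $\nu_j$. Its gate has radius $1+O(\phi^2)$ and local angle $z=(3\nu-y)/2+O(\phi)$. The two values are $z_1=-\frac{45}{26}$ and $z_2=-\frac{19}{148}$, up to $O(\phi)$.

Let $q$ be the $A$-stop of option 1 with local angle $-2$. Its radius is $\frac12+\frac{\phi^2}8+O(\phi^4)$. Use (3) to compare the distance from each gate to $q$ with the distance $3/2$ to its own stop. Up to $O(\phi^3)$, the two differences are
$$\Big(\tfrac58-\tfrac{(z_1+2)^2-(z_1+3)^2}6\Big)\phi^2=\Big(\tfrac58+\tfrac{10}{39}\Big)\phi^2,
\qquad
-\tfrac{(z_2+2)^2-(z_2-2)^2}6\,\phi^2=\tfrac{19}{111}\phi^2 .$$
Both gates are therefore at distance at least $\frac32+\frac{\phi^2}{10}$ from $q\in Z_s$. Lemma 1 completes the proof. $\square$

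### 5.3 Encoding the numbers

Let $C_{i,b}$ be the sum of the cubes of the four tensions in option $b$ of cell $i$. By symmetry and the choice of $g$,
$$C_{i,0}=C_0,\qquad C_{i,1}=C_0+\Gamma\phi k_i/M,$$
where $C_0$ and $\Gamma$ are $\Theta(1)$ and do not depend on $i$. Define
$$C(s)=\sum_{j=1}^{4n}\tau_j^3=nC_0+\frac{\Gamma\phi}M\sum_i s_ik_i,
\qquad
C^*=nC_0+\frac{\Gamma\phi}M\,k^* .$$

Next, move some gates slightly toward their stops. At the first $A$-stop of option $b$ in cell $i$, set $\mu_j=(C_{i,b}+2C^*/n)/\lambda_j$. At all other stops set $\mu_j=0$. The *shifted gates* are $\hat o_j=o_j+\eta\mu_jv_j$. Then $\mu_j=O(1)$ and
$$\Lambda(s):=\sum_{j=1}^{4n-1}\lambda_j\mu_j=C(s)+2C^* .$$

Put $F(s)=\sqrt{\Lambda(s)^3/C(s)}$ and $F^*=\sqrt{27}\,C^*$. The quantities $C(s),\Lambda(s),F(s),F^*$ are all $\Theta(n)$. Direct expansion gives
$$F(s)^2-(F^*)^2=\big(C(s)-C^*\big)^2\,\Big(1+\frac{8C^*}{C(s)}\Big).$$
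Consequently,
$$F(s)=F^*\ \text{ if }s\text{ is a solution},\qquad F(s)\ge F^*+\Omega(\phi^3/M^2)\ \text{ otherwise}. \tag{6}$$

### 5.4 The polygon

Consider the following disc with $n$ flattened sides:
$$G=\Big\{x:\ |x|\le\rho+\tfrac12+\zeta,\quad\langle-x,u(\alpha_i)\rangle\le\rho\cos\phi+\tfrac12+\zeta\ \text{ for all }i\Big\}.$$
Each gate is at distance $1/2$ from a point of some $Z_s$, namely the position of the moving robot when $\psi=\nu_j$. By Claim 1, every shifted gate lies inside $G$, at distance at least $\zeta/2$ from $\partial G$. By the local angles computed above, distinct gates have polar angles $\Omega(\phi)$ apart.

The vertices of $W$ are the shifted gates of both options in all cells, together with points of $\partial G$. Choose the latter so that consecutive polar angles of vertices differ by between $\zeta^2$ and $2\zeta^2$. Join the vertices in angular order.

Then $W$ is star-shaped, lies in $G$, and has $n^{O(1)}$ vertices. Each shifted gate is the tip of a thin spike pointing into the room.

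## 6 Analysis

**Theorem 1.** *A Subset Sum instance can be mapped in polynomial time to a two-disc instance in a star-shaped polygon such that, for $\epsilon=(KnM)^{-120}$:*

1. *If there is a solution, some trajectory of clearance $\epsilon$ satisfies $\|a\|+\|b\|\le L$.*
2. *Otherwise every collision-free trajectory satisfies $\|a\|+\|b\|>(1+\epsilon)L$.*

*Hence the two-disc problem is NP-hard for the sum of path lengths.*

The proof determines the optimum in $W$ up to $\eta^2$ and then rounds the coordinates. Both bounds on the optimum use the same linear estimate.

Fix $s$, and displace each stop $p_j$ by a vector $d_j$, with $d_0=d_{4n}=0$. Define
$$\sigma_j=\langle d_j-d_{j-1},e_j\rangle,\qquad m_j=\langle d_j,v_j\rangle,\qquad\Delta=\max_j|d_j| .$$
To first order, $\sigma_j$ is the extension of bar $j$, and $m_j$ is the retreat of stop $j$ from its gate.

**Lemma 3.** *We have*
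$$\sum_{j=1}^{4n}\tau_j\sigma_j=\sum_{j=1}^{4n-1}\lambda_jm_j, \tag{7}$$
*and $\Delta=O(\phi^{-2})\cdot\max_j\max(|\sigma_j|,|m_j|)$.*

*Proof.* Summation by parts and (5) give
$$\sum_{j=1}^l\tau_j\sigma_j=\sum_{j=1}^{l-1}\lambda_jm_j+\tau_l\langle d_l,e_l\rangle .$$
Taking $l=4n$ proves (7). For $0<l<4n$, the identity bounds $|\langle d_l,e_l\rangle|$ by $O(n)$ times the stated maximum. Also $\langle d_l,v_l\rangle=m_l$, and the angle between $e_l$ and $v_l$ is $\Theta(\phi)$. Hence $|d_l|$ is at most $O(n/\phi)$ times the maximum. $\square$

### 6.1 A motion for every subset

**Lemma 4.** *For every $s$, discs of diameter one have a collision-free trajectory in $W$ from $S$ to $T$ with*
$$\|a\|+\|b\|\le|I|+\kappa F(s)\eta^{3/2}+\eta^2 .$$

*Proof.* We seek displacements with
$$m_j=\eta\mu_j\quad(0<j<4n),\qquad\sigma_j=\eta\,\tau_j^2\,\Lambda(s)/C(s)\quad(1\le j\le4n).$$
Since $e_j$ and $v_j$ are independent, the equations with $j<4n$ determine $d_1,\dots,d_{4n-1}$ in turn. The equation for $\sigma_{4n}$ then follows from (7). All $\sigma_j$ are $\Theta(\eta)$, so $\Delta=O(\phi^{-2}\eta)$.

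Put $x_j=p_j+d_j$, leaving $p_{-1}$ and $p_{4n+1}$ unchanged. The new bar lengths satisfy
$$1+\sigma_j\le r_j\le1+\sigma_j+O(\Delta^2).$$
Thus $\beta(r_j)=O(\sqrt\eta)$. Every interval $J_j$ is nonempty, and it contains $\nu_j$ when $0<j<4n$.

Perform the leapfrog motion through the $x_j$, followed by the final rotation. We have $\sum_j\sigma_j^{3/2}=F(s)\eta^{3/2}$. By (1) and (2), the total length is
$$|I|+\kappa F(s)\eta^{3/2}\big(1+O(\phi^{-4}\eta)\big),$$
which is within the required bound. The discs never overlap.

It remains to show that they stay in $W$. Let $H$ be the set of points within distance $1/2$ of the convex hull of the two paths. It is convex and contains both discs at all times. It also contains the disc of radius $1/2$ about the origin. Both paths lie within $O(\sqrt\eta)$ of $Z_s$. By Claim 1, $H$ lies in $G$ at distance at least $\zeta/2$ from $\partial G$, and it contains no shifted foreign gate.

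Now consider the gate of a $B$-stop $x_j$. The motion is convex and $\nu_j\in J_j$. By (P), the maximum of $\langle\cdot,u(\nu_j)\rangle$ on the path of $A$ is $\langle x_j,u(\nu_j)\rangle+1$. On the path of $B$ this functional is smaller. Its maximum on $H$ is therefore
$$\langle x_j,u(\nu_j)\rangle+\tfrac32=\langle\hat o_j,u(\nu_j)\rangle,$$
where the equality uses $m_j=\eta\mu_j$. So $\hat o_j$ is not interior to $H$. The same argument with $-u(\nu_j)$ applies to $A$-stops.

Finally, consider the edges of $W$. The radial function of $G$ is Lipschitz with an absolute constant, because $G$ is convex and lies between the discs of radii $1/2$ and $2$. An edge with both ends on $\partial G$ thus has length $O(\zeta^2)$ and misses $H$.

An edge leaving a shifted gate makes an angle $O(\zeta)$ with the outward radial direction. Its extension beyond the gate passes within $O(\zeta)$ of the origin, and so enters the interior of $H$. If the edge itself met that interior, convexity would put the gate there too.

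Thus $\partial W$ avoids the interior of $H$. Both sets contain the origin in their interiors, so $H\subseteq W$. $\square$

### 6.2 A subset for every motion

The lower bound is proved for slightly smaller discs, to leave room for rounding.

**Lemma 5.** *Let $D=1-12\delta$. For every collision-free trajectory in $W$ from $S$ to $T$, there is an $s$ with*
$$\|a\|+\|b\|\ge|I|+\kappa F(s)\eta^{3/2}-\eta^2 .$$

Fix such a trajectory. Since $F(s)=O(n)$, we may assume
$$\|a\|+\|b\|\le|I|+\phi^{-2}\eta^{3/2}. \tag{8}$$
Then $a$ stays within $O(1/K)$ of $(\frac12,0)$, and $b$ stays within $O(1/K)$ of $(-\frac12,0)$.

Let $\chi(t)$ be the direction of $a(t)-b(t)$. It runs continuously from $\theta_-$ to $\theta_+$, with total variation at most $(\|a\|+\|b\|)/D\le|I|+\eta$. Hence it covers $I$ and stays within $\eta$ of $I$. In particular, $w\ge D$ on $I$.

Lemma 2 and (8) give $\int_I(w-D)\le\eta$. The function $w$ is 2-Lipschitz and $|I|\ge\phi$, so
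$$w(\theta)\le1+O(\sqrt\eta)\quad\text{for all }\theta\text{ within }\eta\text{ of }I. \tag{9}$$

**Claim 2.** *For each shifted gate $\hat o_j$, there is a time at which it is collinear with both centers. At that time, the center of the robot that owns $p_j$ is at distance at least $3D/2$ from $\hat o_j$.*

*Proof.* Suppose $p_j$ is a $B$-stop. The other case is symmetric. Take a reference motion that uses $p_j$, and denote its path of $A$ by $\bar a$. Then $o_j=\bar a(\nu_j)+\frac12u(\nu_j)$. The velocity of $\bar a$ has nonnegative inner product with both $u'(\theta_\pm)$. Therefore
$$\langle o_j-a(0),u'(\theta_-)\rangle\ge\tfrac12\sin(\nu_j-\theta_-),\qquad
\langle o_j-a(1),u'(\theta_+)\rangle\le-\tfrac12\sin(\theta_+-\nu_j).$$
Both sines are $\Omega(\phi)$, so shifting a gate by $O(\eta)$ does not change the signs. Hence $\langle\hat o_j-a(t),u'(\chi(t))\rangle$ vanishes at some time, and the three points are then collinear.

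The gate is within $O(1/K)$ of $(1,0)$, so $a$ lies between $b$ and the gate. Thus $|b-\hat o_j|=|b-a|+|a-\hat o_j|\ge D+D/2$. $\square$

Fix one such time for each gate, and call the position of the owner at that time the *witness* of the gate. No assumption on the order of these times is needed.

**Claim 3.** *There is an $s$ such that, for $0<j<4n$, the witness $x_j$ of $\hat o_j$ satisfies $|x_j-p_j|=O(\phi^4)$.*

*Proof.* Start with a gate of a $B$-stop. It is unshifted and has the form $\omega\,u(\alpha)$, with $\omega=1+O(\phi^2)$. Let $x$ be its witness and put $Y=\langle-x,u(\alpha)\rangle$. Let $Y_0=\rho$ for a boundary stop and $Y_0=\rho\cos\phi$ for a middle stop. Since $W\subseteq G$,
$$|x|\le\rho+2\zeta,\qquad Y\le Y_0+2\zeta .$$
Claim 2 gives
$$|x|^2+\omega^2+2\omega Y\ \ge\ \tfrac94-O(\delta)\ =\ \rho^2+\omega^2+2\omega Y_0-O(\delta).$$
Together these force $|x|=\rho+O(\zeta)$ and $Y=Y_0+O(\zeta)$. The square of the other coordinate of $x$ is then $\rho^2-Y_0^2+O(\zeta)$. So $x$ is within $O(\sqrt\zeta)=O(\phi^8)$ of the boundary stop, or of one of the two middle stops.

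The middle stops selected in this way define $s$. Put $x_0=p_0$ and $x_{4n}=p_{4n}$, which also lie on the path of $B$.

Now let $p_j$ be an $A$-stop of $\Sigma_s$. Its witness is $x_j=\hat o_j+r\,u(\chi)$, where $r\ge3D/2$ and $\chi$ is within $\eta$ of $I$. Apply (9) to $x_j$ and to each of $x_{j-1},x_{j+1}$. For $l\in\{j,j+1\}$ and all $\theta$ within $\eta$ of $I$, this gives
$$\langle x_j-p_j,u(\theta)\rangle\le1-\cos(\theta-\theta_l)+O(\phi^8). \tag{10}$$
It follows that
$$\langle x_j-p_j,u(\chi)\rangle\le1-\cos(\chi-\nu_j)+O(\phi^8). \tag{11}$$
Indeed, if $\chi\notin[\theta_j,\theta_{j+1}]$, use (10) with $\theta=\chi$ and the nearer $\theta_l$. Otherwise $u(\chi)$ is a nonnegative combination of $u(\theta_j)$ and $u(\theta_{j+1})$, with coefficients of sum at most two. Then (10) with $\theta=\theta_l$ bounds the left side of (11) by $O(\phi^8)$.

The left side of (11) equals $r-\frac32\cos(\chi-\nu_j)+O(\eta)$. Hence
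$$\tfrac32-O(\delta)\le r\le1+\tfrac12\cos(\chi-\nu_j)+O(\phi^8).$$
This gives $|\chi-\nu_j|=O(\phi^4)$ and $r=\frac32+O(\phi^8)$, as required. $\square$

*Proof of Lemma 5.* Take $s$ and the witnesses from Claim 3. Put $d_j=x_j-p_j$, so that $\Delta=O(\phi^4)$. The bar between $x_{j-1}$ and $x_j$ has length $r_j=1+O(\phi^4)$ and direction $\tilde\theta_j=\theta_j+O(\phi^4)$. Its ends lie on the two paths, so
$$w(\theta)\ge r_j\cos(\theta-\tilde\theta_j).$$
The right side exceeds one only on an interval of length $O(\phi^2)$ around $\tilde\theta_j$. For $1\le j\le4n$, these intervals are disjoint and lie in $I$. Elsewhere on $I$ we have $w\ge D$. Lemma 2 therefore gives
$$\|a\|+\|b\|\ge|I|+\sum_{j=1}^{4n}\Phi(r_j)-12\delta. \tag{12}$$

We next sharpen the bound on $\Delta$. By (1), (8) and (12),
$$\sigma_j\le r_j-1\le\phi^{-2}\eta. \tag{13}$$
Also $|x_j-\hat o_j|=\frac32-\eta\mu_j+m_j+O(\Delta^2)$, so Claim 2 gives
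$$m_j\ge\eta\mu_j-O(\Delta^2+\delta). \tag{14}$$
Thus $\sigma_j\le U$ and $m_j\ge-U$ for some $U=O(\phi^{-2}\eta+\Delta^2)$. By (7),
$$\sum_j\tau_j(U-\sigma_j)+\sum_j\lambda_j(U+m_j)=O(nU).$$
Every term is nonnegative, so all $|\sigma_j|$ and $|m_j|$ are $O(nU)$. Lemma 3 now gives
$$\Delta=O(\phi^{-5}\eta+\phi^{-3}\Delta^2).$$
Since $\Delta=O(\phi^4)$, the last term can be absorbed into the left side. Hence $\Delta=O(\phi^{-5}\eta)$.

Write $\sigma_j^+=\max(\sigma_j,0)$. By (14), (7) and Hölder's inequality,
$$\eta\Lambda(s)-O(\phi^{-11}\eta^2)\ \le\ \sum_j\tau_j\sigma_j\ \le\ C(s)^{1/3}\Big(\sum_j(\sigma_j^+)^{3/2}\Big)^{2/3}.$$
With (1) and (13), this yields
$$\sum_j\Phi(r_j)\ge\kappa F(s)\eta^{3/2}-O(\phi^{-12}\eta^{5/2}).$$
The error is at most $\eta^2/2$, because $\sqrt\eta\le\phi^{20}$. Substituting in (12) completes the proof. $\square$

### 6.3 Completing the reduction

*Proof of Theorem 1.* Replace the vertices of $W$ and the four start and target positions by rational points within distance $\delta$. Give the discs diameter $1-10\delta$. The polygon remains star-shaped, since $\delta$ is much smaller than the angular spacing $\zeta^2$.

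There are $n^{O(1)}$ coordinates. Each is given by arithmetic operations, roots and trigonometric functions, with denominators at least $\phi^{O(1)}$. Each is needed to $O(\log(KnM))$ bits. The instance can therefore be computed in polynomial time.

Put $L^*=|I|+\kappa F^*\eta^{3/2}$, and choose a rational $L\in[L^*+2\eta^2,L^*+3\eta^2]$. Note that $L<1$ and $\epsilon=\delta$.

Suppose $s$ is a solution. Take the trajectory of Lemma 4 and join it to the rounded endpoints by straight moves of total length at most $4\delta$. In the rounded polygon, the result is collision-free for radius $\frac12-2\delta$. It therefore has clearance at least $\epsilon$. By (6), its cost is at most $L^*+\eta^2+4\delta\le L$.

Suppose there is no solution. Take any collision-free trajectory of the rounded instance and join it to the exact endpoints, at an added cost of at most $4\delta$. The result is collision-free in $W$ for diameter $1-12\delta$. By Lemma 5 and (6), the original cost is at least
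$$L^*+\Omega(\phi^3M^{-2}\eta^{3/2})-\eta^2-4\delta\ \ge\ L^*+10\eta^2\ >\ (1+\epsilon)L .$$
The first inequality uses $\sqrt\eta=(\phi/M)^{20}$. $\square$

## 7 Extension to Maximum Path Length and Convergence Rates

### 7.1 Maximum path length

**Theorem 2.** *Theorem 1 also holds with $\max(\|a\|,\|b\|)$ in place of the sum and $L/2$ in place of $L$. Hence the two-disc problem in a star-shaped polygon is NP-hard for the maximum path length.*

*Proof.* The maximum is at least half the sum, which gives part 2. For part 1, it suffices to equalize the two lengths in Lemma 4 without changing their sum. The moves to the rounded endpoints then add at most $2\delta$ to each.

The lengths are equal in $\Sigma_s$. Each leap in Lemma 4 differs in length from the reference leap by $O(\phi^{-2}\eta)$. The total imbalance is thus $O(\phi^{-3}\eta)$.

On $[\theta_{4n+1},\theta_+]$, let $f(\theta)=(\theta-\theta_{4n+1})^2(\theta_+-\theta)^2$. Replace the final rotation by
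$$a=(1-\rho)u+\xi\,(fu+f'u'),\qquad b=a-u,$$
where $\xi$ is a real parameter. The endpoints are unchanged, and
$$a'=\big(1-\rho+\xi(f+f'')\big)u',\qquad b'=-\big(\rho-\xi(f+f'')\big)u' .$$
For $|\xi|\le1$ both bracketed speeds are positive. The change transfers length $\xi\int f=\xi\phi^5/30$ from $B$ to $A$. Some $\xi=O(\phi^{-8}\eta)$ therefore removes the imbalance.

The motion is still convex, has the same leaps, and stays within $O(\sqrt\eta)$ of $Z_s$. The proof of Lemma 4 shows that it is collision-free. $\square$

### 7.2 Convergence rates

ETH asserts that, for some $c'>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{c'v})$. By the sparsification lemma (Impagliazzo et al. 2001), it implies the same statement with $v+m$ in place of $v$, where $m$ is the number of clauses, for another positive constant.

**Theorem 3.** *Consider either cost, for two congruent discs in a star-shaped polygon, and let $N$ be the input size.*

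1. *Unless P = NP, no algorithm computes an $\epsilon$-estimate in time polynomial in $N$ and $\log(1/\epsilon)$.*
2. *Under ETH, there is a constant $c>0$ such that no algorithm computes an $\epsilon$-estimate in time $N^{O(1)}\epsilon^{-c}$. Under randomized ETH, the same holds for bounded-error randomized algorithms.*

*Proof.* On the instances of Theorems 1 and 2, an $\epsilon$-estimate decides Subset Sum by comparison with $(1+\epsilon)L$ or $(1+\epsilon)L/2$. Since $\log(1/\epsilon)=O(\log(KnM))$, part 1 follows.

The standard reduction from 3-SAT to Subset Sum gives $n=O(v+m)$ and $M=2^{O(v+m)}$. Then $N=(v+m)^{O(1)}$ and $1/\epsilon=2^{O(v+m)}$. An algorithm as in part 2 would solve 3-SAT in time $(v+m)^{O(1)}2^{O(c(v+m))}$. This contradicts ETH when $c$ is small enough. The randomized case is identical. $\square$

## 8 Discussion

Minimizing the total or the maximum distance traveled is NP-hard for two discs in a room without holes. For the sum of lengths, tensor roadmaps give $\epsilon$-estimates in time polynomial in $N$ and $1/\epsilon$ when the room has bounded diameter, as it does here (Dayan et al. 2021). Under ETH, a better planner can improve the exponent of $1/\epsilon$ but cannot make it arbitrarily small.

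The result has limits. The reduction encodes numbers in exponentially small features, so it does not obstruct planning to a fixed accuracy. Theorem 3 concerns guarantees that hold uniformly over inputs, and gives no lower bound for a single fixed scene. Its exponent has not been optimized. Membership of the two-disc problem in NP is not claimed.

The proof depends on the freedom of two touching discs to divide a rotation between them at no extra cost. This freedom is absent for the third cost considered by Shome et al., the Euclidean arc length in the composite space. The construction also does not apply to translating squares. This work does not settle either case.
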